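# TIGHT MINORANTS AND LOWER SEMICONTINUOUS CONVEX RELAXATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correa and Hantoute [*SIAM J. Optim.*, 23 (2013), pp. 54–73] expressed the subdifferential of the conjugate of a function $f$, and hence the argmin set of its lower semicontinuous (lsc) convex hull, through $f$ and asymptotic functions. Their general formula is an intersection over subsets of the dual space, which they remove under a continuity hypothesis on the conjugate. In every Hausdorff locally convex space, we determine the proper lsc convex functions $g$ for which the intersection-free formula holds for all proper lsc $f\ge g$. The condition, called tightness, extends $\mu$-compactness. For weakly lsc functions on a Banach space, it says that some linear perturbation of $g$ has a sublevel set, above its infimum, which is bounded, has the Radon–Nikodým property, and is a face of its weak\* closure in the bidual. This is strictly weaker than epi-pointedness exactly when the space is not reflexive. On separable metrizable locally convex spaces, we also obtain an intersection-free formula for every function with a proper conjugate, by taking limits in $\mathbb R^{\mathbb N}$.

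**Key words.** Legendre–Fenchel conjugate, lsc convex hull, asymptotic function, argmin set, $\mu$-compact set, Radon–Nikodým property

**AMS subject classifications.** 49J45, 46N10, 46A55, 46B22

## 1. Introduction.

The purpose of this paper is to find the growth assumptions under which the minimizers of the lsc convex hull of a function can be rebuilt from the minimizers and asymptotic directions of the function itself. For a function $f$ on a real locally convex space $X$, the problems
$$\inf_X f,\qquad \inf_X\overline{\operatorname{co}}f$$
have the same value, and $\operatorname{argmin}\overline{\operatorname{co}}f=\partial f^*(0)$ whenever the conjugate $f^*$ is proper. The task is therefore to describe $\partial f^*$.

For an lsc epi-pointed function on $\mathbb R^n$, Benoist and Hiriart-Urruty [1] proved that
$$\operatorname{argmin}\overline{\operatorname{co}}f=\operatorname{co}(\operatorname{argmin}f)+\operatorname{co}(\operatorname{argmin}f^\infty),$$
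where $f^\infty$ is the asymptotic function. Building on [4], Correa and Hantoute [5, Theorem 9] obtained in locally convex spaces the formula
$$\partial f^*(x^*)=\bigcap_{L\in\mathcal F(f,x^*)}\overline{\operatorname{co}}\Big((\partial^r_Lf)^{-1}(x^*)+\big(\partial(f\Box\sigma_L)^\infty_r\big)^{-1}(x^*)\Big).\tag{1}$$
Here $\mathcal F(f,x^*)$ is a family of convex subsets of $X^*$, while $\partial_L^r$ and $(\cdot)^\infty_r$ are their relative subdifferential and relative asymptotic function. The intersection disappears when $X^*$ itself belongs to the family. In particular, suppose that $f$ is weakly lsc and *epi-pointed*, meaning that $f^*$ is finite and Mackey continuous at some point. Then their theorem gives
$$\partial f^*(x^*)=\overline{\operatorname{co}}\Big((\partial f)^{-1}(x^*)+(\partial f^\infty)^{-1}(x^*)\Big)\qquad\text{for all }x^*\in X^*.\tag{2}$$

Other descriptions of the relaxed minimizers use approximate minimizers and an intersection over $\varepsilon>0$ [7, 10]. The exact descriptions known to us rest on compactness. Bru and de Siqueira Pedra [3] work on compact convex sets. Ruf and Schmidt [13, Corollary 1] prove that $\operatorname{argmin}\overline{\operatorname{co}}f=\overline{\operatorname{co}}(\operatorname{argmin}f)$ when $f$ has compact sublevel sets and $\operatorname{dom}f^*$ is absorbing. Protasov and Shirokov [12] represent $\overline{\operatorname{co}}f$ by measures on $\mu$-compact sets. These are bounded, separable, completely metrizable sets whose barycenter map is proper. Shirokov [14] characterizes the convex ones by a monotone convergence property of the operation $\overline{\operatorname{co}}$. No asymptotic term occurs in these results.

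By Moreau's theorem [11], a proper function is epi-pointed if and only if it has a proper lsc convex minorant $g$ such that $g-y$ has weakly compact sublevel sets for some $y\in X^*$. Epi-pointedness is thus a growth condition, and we ask for the best condition of this kind: *for which $g$ does* (2) *hold for every proper lsc $f\ge g$?* We obtain three results.

First, Theorem 5 answers the question in every Hausdorff locally convex space. Compactness of the sublevel set has to be replaced by a property that we call tightness. It agrees with $\mu$-compactness in the setting of [12, 14], but requires neither boundedness nor metrizability. For example, (2) holds for every proper lsc function that is bounded below and has its domain in $\ell^1_+$, in $\mathbb R^{\mathbb N}_+$, or in the cone of nonnegative Radon measures on $\mathbb R^d$ with the vague topology. The necessity statement concerns the class of all majorants of $g$. An individual function may satisfy (2) for other reasons, such as convexity.

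Second, in Banach spaces we describe tightness geometrically, for both the weak and the norm topology (Theorem 4). For weakly lsc functions, the weakly compact sublevel set is replaced by a bounded one that has the Radon–Nikodým property and is a face of its bidual closure (Corollary 6). Under this hypothesis, the closed convex hull in (2) can be replaced by Bochner integrals (Corollary 7).

Third, Theorem 8 treats functions that need not be lsc or have a tight minorant. It yields (1) without the inf-convolutions, as well as the formula of Ruf and Schmidt. If $X$ is separable and metrizable, it gives a formula with no intersection for every $f$ with a proper conjugate (Corollary 9). In that formula, minimizers and asymptotic directions are limits taken in $\mathbb R^{\mathbb N}$.

Section 2 fixes the notation. Section 3 introduces tight sets, and section 4 characterizes them in Banach spaces. The formulas are proved in section 5.

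## 2. Notation.

Throughout, $X$ is a real Hausdorff locally convex space with dual $X^*$. Topological terms refer to the given topology of $X$. Their weak versions are obtained by giving $X$ the topology $\sigma(X,X^*)$. This change does not affect closed convex hulls, conjugates, or Fenchel subdifferentials.

Functions take values in $\mathbb R\cup\{+\infty\}$, and $\Gamma_0(X)$ is the set of proper lsc convex functions. We write $[f\le c]$ for a sublevel set and $\mathrm I_A$ for an indicator function. The subdifferential $\partial f^*(x^*)$ is taken in $X$, and $\emptyset+A=\emptyset$. The asymptotic function of $f$ is
$$f^\infty(v):=\liminf_{t\to0^+,\ w\to v}tf(w/t).$$

Let $f$ be proper. If $x^*\notin\operatorname{dom}f^*$, both sides of (2) are empty. For $x^*\in\operatorname{dom}f^*$ we set
$$h:=f-x^*+f^*(x^*).$$
Then $\inf h=0$, $h^\infty=f^\infty-x^*\ge0$, and $h^\infty(0)=0$. Consequently,
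$$\begin{aligned}F&:=\partial f^*(x^*)=[\overline{\operatorname{co}}h=0],\\ M&:=(\partial f)^{-1}(x^*)=[h=0],\\ R&:=(\partial f^\infty)^{-1}(x^*)=[h^\infty=0].\end{aligned}\tag{3}$$
The set $R$ is a closed cone containing $0$. It consists of the limits of nets $t_jz_j$ with $t_j\to0^+$ and $t_jh(z_j)\to0$.

We denote by $\mathcal P(A)$ the set of finitely supported probability measures on $A$, and by $b(\mu)$ the barycenter of $\mu$. A point $x$ belongs to $F$ if and only if some net $(\pi_i)\subset\mathcal P(\operatorname{dom}f)$ satisfies
$$b(\pi_i)\to x,\qquad\int h\,d\pi_i\to0.\tag{4}$$

When $X$ is a Banach space, $\widetilde A$ is the weak\* closure of $A\subset X$ in $X^{**}$. A closed convex set $C$ is a *face* of $\widetilde C$ if $u\in C$ whenever $u,v\in\widetilde C$, $0<\lambda<1$, and $\lambda u+(1-\lambda)v\in C$.

A bounded closed convex set $D$ has the *Radon–Nikodým property* (RNP) if, for every probability $m$, each $m$-continuous vector measure $\nu$ whose averages $\nu(E)/m(E)$ lie in $D$ has a Bochner density. This holds if and only if every $D$-valued martingale converges almost surely in norm [2, Chapter 2].

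## 3. Tight convex sets.

The following property says that a fixed proportion of mass cannot escape from a convex set while the barycenters converge.

**Definition 1.** Let $C\subset X$ be nonempty, closed, and convex. A *vanishing sequence* in $C$ is a decreasing sequence $(A_k)_{k\ge1}$ of closed subsets of $C$ with empty intersection. The set $C$ is *tight* if there are no vanishing sequence $(A_k)$, point $x$, and number $\lambda\in(0,1)$ such that
$$x\in\overline{\operatorname{co}}\big(\lambda A_k+(1-\lambda)C\big)\qquad\text{for all }k.\tag{5}$$
A function $g\in\Gamma_0(X)$ is *tight* if $[g-y\le c]$ is tight for some $y\in\operatorname{dom}g^*$ and some real $c>\inf(g-y)$.

For $A\subset C$, the set $\operatorname{co}(\lambda A+(1-\lambda)C)$ consists of the barycenters of those $\mu\in\mathcal P(C)$ with $\mu(A)\ge\lambda$. In particular, (5) holds if $x\in\bigcap_k\overline{\operatorname{co}}A_k$. In a Banach space, the closure of this set contains the expectation of every Bochner integrable $C$-valued random vector that lies in $A$ with probability at least $\lambda$.

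Nonempty compact convex sets are tight. Tightness passes to nonempty closed convex subsets and is preserved by affine homeomorphisms between closed convex sets. Every tight set is weakly tight.

**Lemma 1.** *Let $C$ be closed and convex, and let $p$ be a seminorm on $X$.*

(i) *If $0\in C$, then either $0\in\overline{\operatorname{co}}(C\cap[p\ge k])$ for all $k\ge1$, or $p$ is majorized on $C$ by a continuous affine function.*

(ii) *Suppose that $p$ has such a majorant and that* (5) *holds. Then, for some $N$,* (5) *holds at the same point with $A_k\cap[p\le N]$ and $\lambda/2$ in place of $A_k$ and $\lambda$.*

*Proof.* (i) Suppose that $0\notin\overline{\operatorname{co}}(C\cap[p\ge k])$. We may assume that $p$ is unbounded on $C$. Choose $z_0\in C$ with $p(z_0)\ge3k$, and $y\in X^*$ with $y\ge1$ on $C\cap[p\ge k]$. Let $z\in C$. If $p(z)\ge k$, evaluating $y$ at $kz/p(z)$ gives $p(z)\le k\langle y,z\rangle$. If $p(z)<k$, evaluating $y$ at $(z+z_0)/2$ gives $\langle y,z+z_0\rangle\ge2$. In both cases $p(z)\le k\langle y,z+z_0\rangle$.

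(ii) Let $a$ be the majorant. For each $k$, the point $x$ is a limit of barycenters of measures $\mu\in\mathcal P(C)$ with $\mu(A_k)\ge\lambda$ and $a(b(\mu))\le a(x)+1$. Markov's inequality gives $\mu([p>N])\le(a(x)+1)/N$. Take $N=2(a(x)+1)/\lambda$. ∎

The next criterion adapts [12, Proposition 2].

**Proposition 2.** *Let $C$ be nonempty, closed, convex, and metrizable. Suppose that for every convergent sequence $(x_n)\subset C$ there is a concave function $V:C\to[0,+\infty]$ with relatively compact sublevel sets and $\sup_nV(x_n)<\infty$. Then $C$ is tight.*

*Proof.* Suppose that (5) holds for decreasing closed sets $A_k\subset C$. Choose $\mu_n\in\mathcal P(C)$ with $\mu_n(A_n)\ge\lambda$ and $b(\mu_n)\to x$. For the corresponding $V$ and some $r<\infty$, we have $\int V\,d\mu_n\le V(b(\mu_n))\le r$. Hence every $A_n$ meets the relatively compact set $[V\le r/\lambda]$, and so $\bigcap_nA_n\ne\emptyset$. ∎

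*Example 1.* The following cones are tight; compare [12, section 2.2] for bounded analogues.

(i) The cone $\mathbb R_+^{\mathbb N}$, with the product topology. Take $V(z)=\sum_jw_jz(j)$ with $w_j=2^{-j}/(1+\sup_nx_n(j))$.

(ii) The cone $\ell^1_+$, with the norm topology. A convergent sequence has uniformly small tails, so $V(z)=\sum_jw_jz(j)$ is bounded on it for suitable weights $1\le w_j\to\infty$.

(iii) The cone of nonnegative Radon measures on $\mathbb R^d$, with the vague topology. Proceed as in (i), replacing $z(j)$ by $\int\varphi_j\,dz$. Here $\varphi_j\ge0$ is continuous, compactly supported, and equal to $1$ on the ball of radius $j$.

*Remark 1.* For the bounded, separable, completely metrizable convex sets considered in [12, 14], tightness is equivalent to $\mu$-compactness. Indeed, by Shirokov's theorem [14], $\mu$-compactness means that $f_n\uparrow f$ implies $\overline{\operatorname{co}}f_n\uparrow\overline{\operatorname{co}}f$. This may be tested either on bounded continuous functions or on lsc functions bounded below. Applied to $f_n=-\mathbf 1_{A_n}$, the property excludes (5).

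Conversely, suppose that it fails at $x$ for bounded continuous functions. Choose a continuous affine $a\le f$ and $\varepsilon>0$ with $\overline{\operatorname{co}}f_n(x)<a(x)-2\varepsilon$ for all $n$. The sets $A_n=[f_n\le a-\varepsilon]$ form a vanishing sequence. For each $n$, the point $x$ is a limit of barycenters of measures $\mu\in\mathcal P(C)$ with $\int(a-f_n)\,d\mu\ge2\varepsilon$. These measures satisfy $\mu(A_n)\ge\varepsilon/\sup_C(a-f_1)$, so (5) holds.

## 4. Tightness in Banach spaces.

In this section $C$ is a nonempty closed convex subset of a Banach space $X$. We consider three conditions:

- **(B1)** The norm is majorized on $C$ by a continuous affine function.
- **(B2)** $C$ is a face of $\widetilde C$.
- **(B3)** Every nonempty bounded closed convex subset of $C$ has the RNP.

**Lemma 3.** *Assume* (B2) *and* (B3). *Let $m$ be a Radon probability on a compact Hausdorff space $Q$, and let $w:Q\to\widetilde C$ be weak\* continuous. If the weak\* integral $\int w\,dm$ lies in $X$, then $w\in C$ almost everywhere and $w$ is Bochner integrable.*

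*Proof.* The range of $w$ is bounded, and $\int w\,dm\in\widetilde C\cap X=C$. If $0<m(E)<1$, this integral is a proper convex combination of the averages of $w$ over $E$ and $Q\setminus E$. Both averages belong to $\widetilde C$, and hence to $C$ by (B2). Thus $E\mapsto\int_Ew\,dm$ is an $X$-valued measure with averages in a bounded part of $C$. By (B3), it has a Bochner density $\psi$.

By Lusin's theorem, $m$ is concentrated on a countable union of compact sets $Q_n$ on which $\psi$ is norm continuous. We may assume that $Q_n$ is the support of $m|_{Q_n}$. For each $y\in X^*$, the continuous functions $\langle y,\psi\rangle$ and $\langle y,w\rangle$ agree almost everywhere on $Q_n$, and therefore everywhere on $Q_n$. Hence $w=\psi\in X$ on $\bigcup_nQ_n$. ∎

**Theorem 4.** (i) *$C$ is weakly tight if and only if* (B1), (B2), *and* (B3) *hold.*

(ii) *$C$ is norm tight if and only if it is weakly tight and the weak and norm topologies agree on $C$.*

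*Proof.* We first prove sufficiency in (i). Suppose that a vanishing sequence of weakly closed sets satisfies (5). By (B1) and Lemma 1(ii), we may assume that $A_1$ is bounded. Let $H_k$ be the weak\* closed convex hull of $A_k$ in $X^{**}$. Since $\lambda H_k+(1-\lambda)\widetilde C$ is weak\* closed, the decreasing weak\* compact sets
$$\{u\in H_k: x-\lambda u\in(1-\lambda)\widetilde C\}$$
are nonempty. Let $u$ be a common point. By (B2), $u\in C$.

For each $k$, the point $u$ is the barycenter of a Radon probability on $\widetilde A_k$. A cluster point of these measures is concentrated on $Q=\bigcap_k\widetilde A_k$ and has barycenter $u$. Lemma 3 gives $Q\cap X\ne\emptyset$. This is impossible, because $\widetilde A_k\cap X=A_k$.

For necessity, assume that $C$ is weakly tight.

*Proof of* (B1). We may assume that $0\in C$. If (B1) fails, Lemma 1(i) provides random vectors $Z_n$, $n\ge1$, each taking finitely many values in $C$, such that
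$$\|Z_n\|\ge n2^{2n+2},\qquad\|\mathbb EZ_n\|\le1.$$
Choose a seminorm $p_n=\max_{y\in Y_n}|y|$, with $Y_n$ a finite subset of the dual unit ball, which equals the norm on the values of $Z_n$. Let $s_n$ be uniform on $[0,1]$, and take all the $s_n$ and $Z_n$ independent. The vectors
$$W_l=\sum_{n\le l}2^{-n}s_nZ_n$$
take values in $C$, and $\mathbb EW_l$ converges in norm to some $x$.

Fix $n\le l$ and all the variables except $s_n$. The set of values of $s_n$ for which $p_n(W_l)<n$ has diameter at most $2n\,2^n/p_n(Z_n)\le2^{-n-1}$. Hence, for $l\ge k$, the vector $W_l$ belongs with probability at least $1/2$ to
$$A_k=\{z\in C:p_n(z)\ge n\text{ for all }n\le k\}.$$
These sets are weakly closed and decreasing. Their intersection is empty because $p_n\le\|\cdot\|$. They satisfy (5) with $\lambda=1/2$, a contradiction.

*Proof of* (B2). We use a construction in the manner of James [8]. Suppose that $x=\lambda u+(1-\lambda)v\in C$, where $u,v\in\widetilde C$, $0<\lambda<1$, and $\delta:=\operatorname{dist}(u,X)>0$. We choose $y_k\in X^*$ and $u_k\in C$ inductively.

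Since $u$ is at distance at least $\delta$ from the span of $u_1,\dots,u_{k-1}$, some $y_k$ of norm at most $1$ vanishes on this span and satisfies $\langle y_k,u\rangle>\delta/2$. The convex set
$$D_k=\{z\in C:\langle y_j,z\rangle\ge\delta/2\text{ for all }j\le k\}$$
has $u$ in its weak\* closure. Thus $x$ lies in the weak closure, and hence in the norm closure, of $\lambda D_k+(1-\lambda)C$. Choose $u_k\in D_k$ with
$$\operatorname{dist}\big(x,\lambda u_k+(1-\lambda)C\big)<1/k.$$

Let $Z$ be the closed span of all the $u_k$. Since $y_j\to0$ pointwise on $Z$, the weakly closed sets $A_k=D_k\cap Z$ form a vanishing sequence. As $u_l\in A_k$ for $l\ge k$, they satisfy (5), a contradiction.

*Proof of* (B3). Let $(\xi_n)$ be a martingale, for a filtration $(\Sigma_n)$, with values in a bounded closed convex set $D\subset C$. We may assume that $D$ is separable. Choose a sequence $(y_j)\subset X^*$ separating the points of the closed span of $D$, and put $Jz=(\langle y_j,z\rangle)_j\in\mathbb R^{\mathbb N}$. By scalar martingale convergence, $J\xi_n$ converges almost surely to some $\zeta$. By the Lusin–Souslin theorem [9, section 15.A], $J(D)$ is Borel and $J$ has a Borel inverse from $J(D)$ onto $D$.

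Suppose that $\mathbb P(\zeta\notin J(D))>0$. Then there are a compact set $Q\subset\mathbb R^{\mathbb N}\setminus J(D)$ and $\lambda>0$ with $\mathbb P(\zeta\in Q)>\lambda$. For a compatible metric $d$ on $\mathbb R^{\mathbb N}$, the sets
$$A_k=\{z\in D:d(Jz,Q)\le1/k\}$$
form a vanishing sequence of weakly closed sets. For fixed $k$ and large $n$, we have $\mathbb P(\xi_n\in A_k)\ge\lambda$. Hence (5) holds at $x=\mathbb E\xi_1=\mathbb E\xi_n$, a contradiction.

It follows that $\zeta=J\xi$ almost surely for a strongly measurable $D$-valued $\xi$. We finish with a standard argument (cf. [6]). Bounded convergence gives $J\,\mathbb E(\xi\mid\Sigma_n)=J\xi_n$, so $\xi_n=\mathbb E(\xi\mid\Sigma_n)$. A martingale of this form converges almost surely in norm in any Banach space. This proves (B3) and completes (i).

(ii) If the two topologies agree on $C$, they have the same vanishing sequences. It remains to show that they agree when $C$ is norm tight. Otherwise, some $x\in C$ lies in the weak closure of $E=\{z\in C:\|z-x\|\ge\delta\}$ for some $\delta>0$.

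A finite union of closed balls of radius $\delta/2$ centered in $E$ is weakly closed and misses $x$. By Mazur's theorem, we can therefore choose finite sets $S_k\subset E$ such that $\operatorname{dist}(x,\operatorname{co}S_k)<1/k$ and $S_k$ is at distance greater than $\delta/2$ from the preceding sets. The sets $A_k=\bigcup_{j\ge k}S_j$ form a vanishing sequence for the norm topology, and $x\in\bigcap_k\overline{\operatorname{co}}A_k$. This contradicts tightness. ∎

In view of Remark 1, Theorem 4(ii) also describes the convex subsets of a Banach space that are $\mu$-compact for the norm.

*Example 2.* None of (B1)–(B3) follows from the other two. The cone $\ell^2_+$ fails only (B1), and the unit ball of $\ell^1$ fails only (B2). The set of probability densities in $L^1[0,1]$ fails only (B3): it has no extreme point, and it satisfies (B2) because $L^1$ is an order ideal in its bidual.

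## 5. Subdifferential and argmin formulas.

We now prove the main result. Since condition (b) below does not involve $y_0$ or $c$, the theorem also shows that their choice in Definition 1 is immaterial.

**Theorem 5.** *Let $g\in\Gamma_0(X)$, $y_0\in\operatorname{dom}g^*$, and a real number $c>\inf(g-y_0)$ be given, and put $C=[g-y_0\le c]$. The following are equivalent:*

(a) *$C$ is tight.*

(b) *Formula* (2) *holds for every proper lsc function $f\ge g$.*

*If some locally convex topology on $X$ with dual $X^*$ is metrizable, they are also equivalent to:*

(c) *For every proper lsc $f\ge g$ and every $x^*\in X^*$, $\partial f^*(x^*)\ne\emptyset$ implies $(\partial f)^{-1}(x^*)\ne\emptyset$.*

*Under this metrizability assumption, or when $C$ is weakly compact,* (a) *implies that for all such $f$ and $x^*$,*
$$\partial f^*(x^*)=\overline{\operatorname{co}}\big((\partial f)^{-1}(x^*)\big)+\overline{\operatorname{co}}\big((\partial f^\infty)^{-1}(x^*)\big).\tag{6}$$

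*Proof.* The statements are unaffected by translating the variable, adding a continuous affine function, or multiplying by a positive constant. We may thus assume that $y_0=0$, $g\ge0$, and $c=g(0)+1$. Then $0\in C$, and convexity gives
$$z/\rho\in C\qquad\text{whenever }1+g(z)\le\rho<\infty.\tag{7}$$

(a)⇒(b). Let $x^*\in\operatorname{dom}f^*$, and use the notation (3). Take $z\in M$ and $v=\lim t_jz_j\in R$, where $t_j\to0^+$ and $t_jh(z_j)\to0$. The points $(1-t_j)z+t_jz_j$ converge to $z+v$, and the values of $\overline{\operatorname{co}}h$ at these points are eventually at most $t_jh(z_j)$. Hence $\overline{\operatorname{co}}(M+R)\subset F$.

Suppose that $x\in F\setminus\overline{\operatorname{co}}(M+R)$. Then there is a continuous affine function $a=\langle y,\cdot\rangle-\gamma$ such that
$$a\le0\text{ on }M,\qquad y\le0\text{ on }R,\qquad a(x)=3.\tag{8}$$
If $M\neq\emptyset$, this follows by separation, since $R$ is a cone containing $0$. If $M=\emptyset$, take $a\equiv3$.

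Choose $(\pi_i)$ as in (4). The integrals $\int f\,d\pi_i$ converge. We may therefore assume that, for some $\rho\ge1$ and all $i$,
$$\int(1+f)\,d\pi_i\le\rho,\qquad\int a\,d\pi_i\ge2.$$
Put
$$G=\{z\in\operatorname{dom}f:1+f(z)\le\rho\,a(z)\},\qquad m_i=\int_Ga\,d\pi_i.$$
Outside $G$ we have $a<(1+f)/\rho$, so $m_i\ge1$. Passing to a subnet, we may assume that $1/m_i$ converges.

By (7), $u(z):=z/(\rho a(z))$ lies in $C$ for $z\in G$. The point
$$r_i:=\frac1{\rho m_i}\int_{X\setminus G}z\,d\pi_i(z)$$
also lies in $C$. Indeed, it is a combination of points $z/(1+f(z))\in C$ with nonnegative coefficients of sum at most $1$. Define elements of $\mathcal P(C)$ by
$$\alpha_i=\frac1{m_i}\int_Ga(z)\,\delta_{u(z)}\,d\pi_i(z),\qquad\mu_i=\tfrac12(\alpha_i+\delta_{r_i}).$$
The barycenters $b(\mu_i)=b(\pi_i)/(2\rho m_i)$ converge.

Consider the decreasing closed sets
$$A_k=\operatorname{cl}\{u(z):z\in G,\ kh(z)\le a(z)\}\subset C.$$
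For each $k$, we have $\alpha_i(C\setminus A_k)\le k\int h\,d\pi_i\to0$. Thus (5) holds at $\lim b(\mu_i)$ with $\lambda=1/4$. Since $C$ is tight, the sets $A_k$ have a common point, which we write as $v/\rho$.

There is therefore a net $(z_j)\subset G$ such that the numbers $t_j=1/a(z_j)\in(0,\rho]$ satisfy
$$t_jz_j\to v,\qquad t_jh(z_j)\to0.$$
We may assume that $t_j\to t\in[0,\rho]$. From $t_ja(z_j)=1$ we get $\langle y,v\rangle-\gamma t=1$. If $t>0$, lower semicontinuity gives $v/t\in M$, while $a(v/t)=1/t>0$. If $t=0$, then $v\in R$ and $\langle y,v\rangle=1$. Both cases contradict (8).

(b)⇒(a). We begin by constructing test functions. Let $(B_k)$ be a vanishing sequence in $C$, let $D\subset C$ be closed, and suppose that $x\in\bigcap_k\overline{\operatorname{co}}(D\cup B_k)$. Define
$$f(z)=\begin{cases}c,&z\in D,\\ c+1/k,&z\in B_k\setminus(B_{k+1}\cup D),\\+\infty,&z\notin D\cup B_1.\end{cases}\tag{9}$$
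Each nonempty sublevel set of $f$ is $D$ or one of the sets $D\cup B_k$. Hence $f$ is proper and lsc. Moreover, $f\ge g$, $\inf f=c$, $x\in\partial f^*(0)$, and $(\partial f)^{-1}(0)=D$. Taking $D=\emptyset$ shows that each of (b) and (c) implies
$$\bigcap_k\overline{\operatorname{co}}B_k=\emptyset\qquad\text{for every vanishing sequence }(B_k)\text{ in }C.\tag{10}$$

Assume (b). For $y\in X^*$, the sets $C\cap[|y|\ge k]$ form a vanishing sequence. By (10) and Lemma 1(i), $|y|$ has a continuous affine majorant on $C$.

Suppose that a vanishing sequence $(A_k)$ satisfies (5). By (10), after dropping finitely many terms, there is $y\in X^*$ with $\langle y,z-x\rangle\ge1$ on $A_1$. By Lemma 1(ii), we may also assume that $y$ is bounded on $A_1$. Put
$$D=\{z\in C:\langle y,z-x\rangle\le-\lambda\}.$$
If $\lambda s_i+(1-\lambda)r_i\to x$ with $s_i\in\operatorname{co}A_k$ and $r_i\in C$, then
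$$\limsup\langle y,r_i-x\rangle\le-\frac\lambda{1-\lambda}<-\lambda.$$
So $r_i\in D$ eventually, and $x\in\overline{\operatorname{co}}(D\cup A_k)$ for every $k$.

Let $f$ be given by (9) with $B_k=A_k$. Since $y$ is bounded above on $\operatorname{dom}f$, it is nonpositive on $(\partial f^\infty)^{-1}(0)$. The right-hand side of (2) at $x^*=0$ therefore lies in the half-space $\langle y,\cdot-x\rangle\le-\lambda$. This half-space misses the point $x\in\partial f^*(0)$, contrary to (b).

Clearly (b) implies (c). To prove (c)⇒(a) under the metrizability assumption, suppose again that a vanishing sequence satisfies (5). There are sequences $s_k\in\operatorname{co}A_k$ and $r_k\in C$ with $\lambda s_k+(1-\lambda)r_k\to x$ weakly. If $(r_k)$ has a weak cluster point, then so does $(s_k)$, and the latter belongs to $\bigcap_k\overline{\operatorname{co}}A_k$. Otherwise, $B_k=A_k\cup\{r_j:j\ge k\}$ is a vanishing sequence with $x\in\bigcap_k\overline{\operatorname{co}}B_k$. Both cases contradict (10).

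It remains to prove (6). By (2), its right-hand side is contained in $F$, and every $x\in F$ is a weak limit of a net $z_i+v_i$ with $z_i\in\operatorname{co}M$ and $v_i\in\operatorname{co}R$. In the metrizable case we take a sequence. Fix $\bar z\in M$. The points $z_i$ and $\bar z+v_i$ belong to $F$, on which $0\le g\le x^*-f^*(x^*)$. Their sum converges weakly, so by (7) we may assume that all of them lie in $\rho C$ for some $\rho$.

The net $(z_i)$ has a weak cluster point $z$. This is clear if $C$ is weakly compact. In the metrizable case, the tails $\{z_i/\rho:i\ge k\}$ would otherwise form a vanishing sequence satisfying (5) at $(x+\bar z)/(2\rho)$ with $\lambda=1/2$. Finally, $z\in\overline{\operatorname{co}}M$ and $x-z\in\overline{\operatorname{co}}R$. ∎

Taking $x^*=0$ gives the counterpart of [5, Theorem 11]. If $f$ is proper, lsc, and bounded below, and has a tight minorant, then
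$$\operatorname{argmin}\overline{\operatorname{co}}f=\overline{\operatorname{co}}\big(\operatorname{argmin}f+\operatorname{argmin}f^\infty\big).$$

In the next two corollaries, $f^\infty$ is computed in the weak topology, as it is for epi-pointed functions in [5].

**Corollary 6.** *Let $X$ be a Banach space.*

(i) *Given $g\in\Gamma_0(X)$, formula* (2) *holds for all proper weakly lsc $f\ge g$ if and only if there are $y_0\in\operatorname{dom}g^*$ and $c>\inf(g-y_0)$ such that $C=[g-y_0\le c]$ is bounded, has the RNP, and is a face of $\widetilde C$.*

(ii) *All functions $g$ with this property are epi-pointed if and only if $X$ is reflexive.*

*Proof.* (i) Sufficiency follows from Theorems 4 and 5. For necessity, normalize $g$ as in the proof of Theorem 5. The same theorems give $y\in X^*$ and $\beta>0$ with $\|\cdot\|\le y+\beta$ on $[g\le c]$. By (7),
$$\|z\|\le\langle y,z\rangle+\beta(1+g(z))\qquad\text{for all }z.$$
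Thus $g+y/\beta$ is bounded below and has bounded sublevel sets. Now apply both theorems with $y_0=-y/\beta$.

(ii) If $X$ is reflexive, the sublevel sets just found are weakly compact, so $g$ is epi-pointed.

If $X$ is not reflexive, James's theorem [8] provides bounded sequences $(u_k)\subset X$ and $(y_j)\subset X^*$ with $\langle y_j,u_k\rangle=1$ for $j\le k$ and $\langle y_j,u_k\rangle=0$ for $j>k$. On $\Delta=\{t\in\ell^1_+:\sum_kt_k=1\}$ define the continuous affine map $St=\sum_kt_ku_k$.

Suppose that $St^n\to z$. Then $t^n_k\to t_k:=\langle y_k-y_{k+1},z\rangle$ for each $k$. Since $y_j\to0$ pointwise on the closed span of the $u_k$, we have $\sum_kt_k=\langle y_1,z\rangle=1$. It follows that $t^n\to t$ in $\ell^1$. Hence $S$ is an affine homeomorphism onto a closed bounded set $C$, which is norm tight by Example 1(ii).

By Theorem 4(ii), $C$ is not weakly compact, because $\Delta$ is not compact. But $C$ is a sublevel set of every linear perturbation of $\mathrm I_C$. Thus $g=\mathrm I_C$ is weakly tight and not epi-pointed. ∎

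The finite-dimensional formula in [5, Theorem 9(iii)] involves no closure. It has the following analogue in Banach spaces.

**Corollary 7.** *Let $X$ be a Banach space, and let $f$ be proper and weakly lsc, with a weakly tight minorant. Then $\partial f^*(x^*)$ is the set of all sums $\mathbb E\xi+\mathbb E\eta$, where $\xi$ and $\eta$ are Bochner integrable random vectors with values in $(\partial f)^{-1}(x^*)$ and $(\partial f^\infty)^{-1}(x^*)$, respectively.*

*Proof.* Such sums lie in $\partial f^*(x^*)$ by (6). Conversely, let $x\in F=\partial f^*(x^*)$. By Corollary 6, we may normalize the minorant $g$ so that (7) holds with $C$ bounded. Then $\|\cdot\|\le K(1+f)$ for some $K>0$. Consequently, $\langle x^*,v\rangle=f^\infty(v)>0$ for $v\in R\setminus\{0\}$.

The affine function $a=1+x^*-f^*(x^*)$ majorizes $1+g$ on $F$. Thus $U(z)=(1,z)/a(z)$ maps $F$ continuously into $[0,1]\times C$, and it maps segments onto segments. Let $S$ be the set of $(t,w)\in[0,1]\times C$ such that either $t>0$ and $w/t\in M$, or $t=0$ and $w\in R$. This set is weakly closed, by the weak closedness of $M$ and the description of $R$ after (3).

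For $z\in M$ and $v\in R\setminus\{0\}$, the set $S$ contains both $U(z)$ and
$$\lim_nU(z+nv)=(0,v)/\langle x^*,v\rangle.$$
The point $U(z+v)$ lies on the segment joining them. Therefore (2) gives $U(x)\in\overline{\operatorname{co}}S$.

Represent $U(x)$ as the barycenter of a Radon probability $m$ on the weak\* closure of $S$ in $\mathbb R\times X^{**}$. Lemma 3, applied to the coordinate $w$, shows that $m$ is concentrated on $S$ and that $w$ is Bochner integrable. The measure $a(x)\,t\,dm$ is a probability, and
$$x=\int_{\{t>0\}}\frac wt\;a(x)\,t\,dm+\int a(x)\,w\,\mathbf 1_{\{t=0\}}\,dm.$$
This is the required representation. ∎

*Example 3.* On $\ell^1$, let $f=\|\cdot\|^{1/2}+\mathrm I_{\ell^1_+}$. Then $f^*=\mathrm I_{-\ell^\infty_+}$. Its domain spans $\ell^\infty$, and $f$ is not epi-pointed, so the intersection-free statements of [5, Theorem 9] do not apply. Theorem 5 applies with $g=\mathrm I_{\ell^1_+}$. At $x^*=0$ we have $M=\{0\}$ and $F=R=\ell^1_+$, so the asymptotic term is needed.

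We turn to functions that need not be lsc or have a tight minorant. Let $f$ be proper, let $x^*\in\operatorname{dom}f^*$, and let $h$ be as in section 2. For a continuous linear map $T$ from $X$ into a Hausdorff locally convex space $Y$, define subsets of $Y$ by
$$M_T=\{\lim Tz_j:\ h(z_j)\to0\},\qquad R_T=\{\lim t_jTz_j:\ t_j\to0^+,\ t_jh(z_j)\to0\}.$$
The limits are taken along nets. Sequences suffice if $Y$ is metrizable.

**Theorem 8.** *Suppose that $\overline{\operatorname{co}}h=\sup_{\iota\in I}g_\iota\circ T_\iota$, where each $T_\iota:X\to Y_\iota$ is continuous and linear and each $g_\iota\in\Gamma_0(Y_\iota)$ is tight. Then*
$$\partial f^*(x^*)=\bigcap_{\iota\in I}T_\iota^{-1}\Big(\overline{\operatorname{co}}\big(M_{T_\iota}+R_{T_\iota}\big)\Big).$$

*Proof.* Let $\varphi_\iota$ be the function on $Y_\iota$ whose epigraph is the closure of $\{(T_\iota z,s):s\ge h(z)\}$. It is proper and lsc, has infimum $0$, and majorizes $g_\iota$. By construction, $[\varphi_\iota=0]=M_{T_\iota}$ and $[\varphi_\iota^\infty=0]=R_{T_\iota}$. Theorem 5 gives
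$$[\overline{\operatorname{co}}\varphi_\iota=0]=\overline{\operatorname{co}}(M_{T_\iota}+R_{T_\iota}).\tag{11}$$
The function $(\overline{\operatorname{co}}\varphi_\iota)\circ T_\iota$ is nonnegative, lsc, and convex, and lies between $g_\iota\circ T_\iota$ and $h$. The supremum of these functions is therefore $\overline{\operatorname{co}}h$. Comparing zero sets completes the proof. ∎

*Remark 2.* (i) In (1), $\mathcal F(f,x^*)$ consists of the closed convex sets $L\ni x^*$ such that $L\cap\operatorname{dom}f^*$ has a closed affine hull and a nonempty relative interior, on which $f^*$ is continuous. The topology of $X^*$ is compatible with the duality.

For such an $L$, let $P$ be the subspace parallel to this affine hull. Give $Y_L=X/P^\perp$ the topology $\sigma(Y_L,P)$, and let $T_L$ be the quotient map. Let $g_L$ be the conjugate of the function $q\mapsto h^*(q)+\mathrm I_L(x^*+q)$ on $P$. By Moreau's theorem, a linear perturbation of $g_L$ has compact sublevel sets, so $g_L$ is tight. All segments $[x^*,y]$ with $y\in\operatorname{dom}f^*$ belong to the family, so $\sup_Lg_L\circ T_L=\overline{\operatorname{co}}h$.

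By [5, Definition 1], $T_L^{-1}(M_{T_L})=(\partial^r_Lf)^{-1}(x^*)$. Since $T_L^{-1}$ commutes with sums and closed convex hulls, Theorem 8 gives
$$\partial f^*(x^*)=\bigcap_{L\in\mathcal F(f,x^*)}\overline{\operatorname{co}}\Big((\partial^r_Lf)^{-1}(x^*)+T_L^{-1}(R_{T_L})\Big).$$
The last summand is computed from $f$ without inf-convolution. It is contained in the corresponding summand of (1), because $x^*-f^*(x^*)\le f\Box\sigma_L\le f$. If $X^*$ belongs to the family, the single map $T_{X^*}$ suffices, and we recover [5, Theorem 9(i)].

(ii) Suppose that $f$ has compact sublevel sets and that $\operatorname{dom}f^*$ is absorbing. Take $x^*=0$, and let $T$ embed $X$ into the algebraic dual of $X^*$ with the topology of pointwise convergence. The conjugate of $h^*$ on that space has compact sublevel sets. Moreover, $M_T=T(\operatorname{argmin}f)$, and $R_T=\{0\}$ by the Fenchel inequality. Theorem 8 then gives the formula of Ruf and Schmidt.

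On separable metrizable spaces, a single map is always enough.

**Corollary 9.** *Let $X$ be separable and metrizable, and let $f$ be any function with a proper conjugate. There is a sequence $(y_n)\subset\operatorname{dom}f^*$ such that $\overline{\operatorname{co}}f=\sup_n(y_n-f^*(y_n))$. For any such sequence and any $x^*\in\operatorname{dom}f^*$, the map*
$$T:X\to\mathbb R^{\mathbb N},\qquad Tz=(\langle y_n-x^*,z\rangle)_n,$$
*satisfies*
$$\partial f^*(x^*)=T^{-1}\big(\overline{\operatorname{co}}M_T+\overline{\operatorname{co}}R_T\big).$$
*The same formula holds in an arbitrary $X$ whenever such a sequence exists.*

*Proof.* For each rational $q$, the set $[\overline{\operatorname{co}}f>q]$ is the union of the open sets $[y-f^*(y)>q]$ with $y\in\operatorname{dom}f^*$. Extracting countable subcovers gives $(y_n)$.

On $\mathbb R^{\mathbb N}$, put
$$g(w)=\max\Big\{0,\ \sup_n\big(w_n-f^*(y_n)+f^*(x^*)\big)\Big\}.$$
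Then $g\in\Gamma_0(\mathbb R^{\mathbb N})$, $\inf g=0$, and $g\circ T=\overline{\operatorname{co}}h$. The set $[g\le1]$ is a translate of $-\mathbb R_+^{\mathbb N}$, so $g$ is tight by Example 1(i). Apply Theorem 8 with this single map. Since $\mathbb R^{\mathbb N}$ is metrizable, (6) shows that the set in (11) equals $\overline{\operatorname{co}}M_T+\overline{\operatorname{co}}R_T$. ∎

*Example 4.* Limits in $X$ cannot replace those in Corollary 9, even in a Hilbert space. The cone $\ell^2_+$ is not weakly tight, by Example 2 and Theorem 4. Hence Theorem 5 provides a proper weakly lsc $f\ge\mathrm I_{\ell^2_+}$ and a point $x^*$ with
$$\partial f^*(x^*)\ne\emptyset,\qquad(\partial f)^{-1}(x^*)=\emptyset.$$
No minimizing net of $f-x^*$ converges weakly in $\ell^2$. Since $\operatorname{dom}f^*\supset-\ell^2_+$ spans $\ell^2$, the set $(\partial^r_{X^*}f)^{-1}(x^*)$ is empty as well.

**Conclusion.** Among assumptions that take the form of a proper lsc convex minorant, tightness is necessary and sufficient for (2) to hold for all proper lsc majorants. In Banach spaces it reduces to linear growth, the Radon–Nikodým property, and a face condition in the bidual; for norm lsc functions, the weak and norm topologies must also agree on the sublevel set. On separable metrizable spaces, the intersection in (1) can be removed for every function with a proper conjugate, provided that the limits are taken in $\mathbb R^{\mathbb N}$.
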